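\documentclass{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{algorithm,algorithmicx,algpseudocode}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{coro}{Corollary}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\hz}{\widehat{z}}
\newcommand{\hv}{\widehat{v}}

\begin{document}
\title{The Optimal Number of Constraint Scans for Reliably Trimming Multiparametric Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One scan of the inequalities of a multiparametric quadratic program (mp-QP) suffices to discard almost all of them, provided that the new instance lies within a small radius of a solved one. This work determines the cost of trimming beyond that radius. If the solved instance is $\Lambda$ radii away, a deterministic method finds the exact optimizer with $O(\Lambda^{2/3})$ scans and as many small QPs. It needs no Lipschitz constant. Then, we prove that this is optimal up to a constant factor: with fewer scans, no memory-limited method can reliably remove even half of the inequalities. The lower bound is unconditional and allows randomization and unlimited offline computation. For $n_z$ decision variables and constraints of bounded range that are slightly tightened at random, the optimal number of scans is $n_z^{1/3}$ up to logarithmic factors, below the $n_z$ of random sampling and the $n_z^{1/2}$ of interior-point methods. Finally, we apply the method to model predictive control (MPC) and obtain a worst-case bound that grows as the cube root of the horizon, regardless of the dynamics.
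\end{abstract}

\section{Introduction}

This work studies the multiparametric quadratic program (mp-QP) whose number of inequalities $n_c$ far exceeds its number of decision variables $n_z$. At most $n_z$ inequalities are needed to determine the optimizer, and the others can be dropped once they are identified. In model predictive control (MPC), they have been identified through Lyapunov functions and reachable sets \cite{jost,nouwens}.

Hou and You \cite{hou} identify them from a solved instance. They enclose the unknown optimizer in a ball, whose radius is a global Lipschitz constant (GLC) $\kappa$ times the distance between the two parameter vectors $x$ and $\hx$. One scan then removes the inactive inequalities that hold on the whole ball. They also introduce radii $\sigma_i$ and prove that at most $n_z+i$ inequalities survive if
\begin{equation}\label{eq:hy}
\sqrt{1+\kappa^2}\,\|x-\hx\|\le\sigma_i .
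\end{equation}
Enforcing \eqref{eq:hy} everywhere takes a number of solved instances that is exponential in the parameter dimension. Moreover, their GLC comes from mixed integer programs, and the Lipschitz constant of an mp-QP is APX-hard to compute \cite{li}.

So, {\em how much work does reliable trimming take when the solved instance is not that close?} We measure work by the number of scans of the inequalities, on a device whose working memory cannot hold them all. The rule of \cite{hou} is one scan. An iteration of a dual gradient, active-set or interior-point method takes a constant number of scans. Our results are as follows.

(a) We measure the distance to the solved instance by a number $\Lambda$, which is at most $\kappa\|x-\hx\|/\sigma_i$ for an identity Hessian under the assumptions of \cite{hou}. We find the exact optimizer in at most $\max\{5,12\Lambda^{2/3}\}$ rounds (Theorem \ref{thm:dist}). A round consists of two scans and one QP with at most $n_z+2i$ inequalities. The method does not use $\kappa$, $\sigma_i$ or $\Lambda$.

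(b) If the slack of each inequality has a bounded range, as in MPC, then the dependence on the distance can be made logarithmic, with a leading factor $n_z^{1/3}$ (Theorem \ref{thm:dim}). The required lower bound on $\sigma_i$ holds for {\em every} such mp-QP after a small random tightening (Lemma \ref{lem:tight}).

(c) Both exponents are optimal (Theorem \ref{thm:lower}). On a family of projection problems with $\kappa=1$, a method that makes $p$ scans can reliably remove only about a fraction $p/T$ of the inequalities, while $O(T)$ scans solve the problem. In this model, trimming by half is thus as hard as solving. Table \ref{tab:sum} collects the bounds.

\begin{table}[t]
\centering
\caption{Number of scans, for $n_c$ polynomial in $n_z$. The notation $\widetilde O$ hides logarithmic factors.}
\label{tab:sum}
\begin{tabular}{lll}\hline
Regime & Sufficient & Necessary\\ \hline
Distance $\Lambda$ & $O(\Lambda^{2/3})$ & $\Omega(\Lambda^{2/3})$\\
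Bounded range, tightened & $\widetilde O(n_z^{1/3})$ & $\Omega((n_z/\log n_z)^{1/3})$\\
Arbitrary data & $O(n_z)$ \cite{clarkson,akz} & $\Omega(n_z/\log n_z)$\\ \hline
\end{tabular}
\end{table}

For exact solution, Clarkson's sampling method takes $O(n_z\log n_c)$ scans \cite{clarkson}, or $O(n_z)$ scans if the memory is a fixed power of $n_c$ times a polynomial in $n_z$ \cite{akz}. For linear programs, the interior-point method of \cite{ls} takes $\widetilde O(n_z^{1/2})$ iterations per digit of accuracy. The scan lower bounds in \cite{chan,akz} concern fixed dimension. To our knowledge, Theorem \ref{thm:lower} gives the first unconditional scan lower bound that grows polynomially with the dimension, holds for memory of any fixed polynomial size in $n_z$, and already applies at inverse-polynomial accuracy.

The exponents $2/3$ and $1/3$ are known from {\em approximate} optimization. They appear in width reduction \cite{ckmst}, in acceleration with a ball oracle \cite{ball,inside} and in $\ell_\infty$ regression \cite{jls}. In particular, the method of \cite{ball}, applied to balls of radius proportional to $\sigma_i$, suggests the exponent in (a) up to logarithms if that radius is known. Our method instead couples a feasible point with the solution of a relaxation, as in the supporting hyperplane and in-out schemes \cite{veinott,inout}. What is new is the choice of the retained inequalities and the bound for exact termination. Lower bounds with these exponents are known for methods that see the problem only through a restricted oracle \cite{bubeck,inside,ks}. Ours uses a similar chain of hidden directions, but the method reads every coefficient of the problem and may process it in any way.

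Section \ref{sec:problem} states the problem. Section \ref{sec:method} gives the trimming method, and Section \ref{sec:analysis} analyzes it. Section \ref{sec:lower} contains the lower bounds. Section \ref{sec:mpc} treats linear MPC, and Section \ref{sec:conclusion} closes with an open question.

\textbf{Notation.} $\mathbb N_{[a,b]}=\{a,\dots,b\}$. The $j$-th row of $G$ is $G_j$. The Euclidean and spectral norms are $\|\cdot\|$, and $\|z\|_H^2=z^\top Hz$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Problem formulation and our objective}\label{sec:problem}

As in \cite{hou}, consider
\begin{subequations}\label{eq:qp}
\begin{align}
\text{QP}(x):\ \min_z\ &V(z):=\tfrac12z^\top Hz+x^\top Fz,\\
\text{s.t. }&Gz\le Sx+w,
\end{align}
\end{subequations}
with $x\in\R^{n_x}$, $z\in\R^{n_z}$, $w\in\R^{n_c}$ and $H$ positive definite. We assume that the instance is feasible. Its optimizer is $z^*(x)$ and its active set is $\mathbb A(x)$. The optimizer subject only to the inequalities in $\mathbb I\subseteq\mathbb N_{[1,n_c]}$ is $z^*(x,\mathbb I)$. Trimming to $\mathbb I$ is {\em reliable} if $z^*(x,\mathbb I)=z^*(x)$, which holds whenever $\mathbb I\supseteq\mathbb A(x)$. A GLC is a common Lipschitz constant $\kappa$ of all the maps $z^*(\cdot,\mathbb I)$. The linear independence constraint qualification (LICQ) holds at $x$ if the rows $G_j$, $j\in\mathbb A(x)$, are independent.

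For $v=(x,z)\in\R^{n_v}$, where $n_v=n_x+n_z$, define the slack vector and the lifted feasible set
\[
s(v)=w+Sx-Gz,\qquad \mathcal V=\{v\mid s(v)\ge0\}.
\]

\begin{definition}[Resolution]
For $1\le i<n_c$, let $\sigma_i$ be the infimum over $v\in\mathcal V$ of the $(i+1)$-th smallest entry of $s(v)$.
\end{definition}

Thus, at most $i$ slacks are below $\sigma_i$ at any point of $\mathcal V$. When the rows of $[S,G]$ have unit norm, $\sigma_i$ is the radius in \eqref{eq:hy}. We allow any row scaling and let
\[
\eta=\max_j\,(G_jH^{-1}G_j^\top)^{1/2},\quad\text{so that}\quad |G_jz|\le\eta\|z\|_H .
\]

\begin{definition}[Scanning method]\label{def:scan}
A {\em scan} reads the rows $(G_j,S_j,w_j)$ in the order $j=1,\dots,n_c$. A scanning method has a shared memory, which it carries from row to row and from scan to scan. Each row also has a private workspace of unlimited size, initially blank and accessible only while that row is read. An inequality is removed by marking it there. The method knows $H$, $F$ and $x$, may use random bits, and is unrestricted in computation. The initial content of the shared memory may be any function of the mp-QP and the random bits, but not of $x$.
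\end{definition}

The initial memory models offline computation, such as stored solved instances or a trained network. The private workspaces can hold slacks or dual variables. Our objective is to find the number of scans that reliable trimming requires.

\section{Reliably trim mp-QP from a distant solved instance}\label{sec:method}

This section first introduces a measure of how useful a solved instance is, and then describes the method.

\subsection{The distance to a solved instance}

Let $\hv=(\hx,\hz)\in\mathcal V$. The main example is a solved instance, i.e., $\hz=z^*(\hx)$. Let $\lambda\ge0$ be any optimal multiplier of QP($x$), and define
\begin{equation}\label{eq:gap}
\Delta=\lambda^\top s(\hv),\qquad \Lambda=\eta\sqrt{\Delta}/\sigma_i .
\end{equation}
Only the inequalities that are active now and were inactive at $\hv$ contribute to $\Delta$.

\begin{lemma}\label{lem:gap}
The following bounds hold.
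\begin{enumerate}[(a)]
\item $\lambda^\top s(x,z)\le V(z)-V(z^*(x))$ for every $z\in\R^{n_z}$.
\item Let $\hz=z^*(\hx)$. If $S=0$, or if LICQ holds on the segment from $\hx$ to $x$, then $\Delta\le\|H\|\kappa^2\|x-\hx\|^2$.
\end{enumerate}
\end{lemma}
\begin{pf}
See Appendix \ref{app:gap}.
\end{pf}

For unit rows we have $\eta^2\le\|H^{-1}\|$. Under the conditions of (b), this gives
\begin{equation}\label{eq:lam}
\Lambda\le\sqrt{\|H\|\|H^{-1}\|}\cdot\kappa\|x-\hx\|/\sigma_i .
\end{equation}

\subsection{The trimming method}

Let $\mathbb L(v)$ be the index set of the $i$ smallest entries of $s(v)$, with ties broken arbitrarily. Algorithm \ref{alg:main} maintains two points. The point $\bar v_t$ starts at $\hv$ and stays in $\mathcal V$. The point $v_t$ solves a trimmed instance at the new parameter vector. In each round, $\bar v_t$ moves toward $v_t$ until it meets the boundary of $\mathcal V$.

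\begin{algorithm}[t]
\caption{Trim QP($x$) from an arbitrary solved instance}\label{alg:main}
\begin{algorithmic}[1]
\Require a point $\hv\in\mathcal V$ and an integer $i\ge1$
\Ensure a reliable index set and $z^*(x)$
\State Set $\bar v_1=\hv$ and $\mathbb I_1=\mathbb L(\hv)$.
\For{$t=1,2,\dots$}
\State Compute $z_t=z^*(x,\mathbb I_t)$ and set $v_t=(x,z_t)$.
\State {\bf if} $s(v_t)\ge0$ {\bf then return} $\mathbb I_t$ and $z_t$.
\State Pick $\mathbb B_t\subseteq\mathbb I_t$ with $|\mathbb B_t|\le n_z$, $z^*(x,\mathbb B_t)=z_t$.
\State $\gamma_t=\max\{\gamma\in[0,1]\mid (1-\gamma)\bar v_t+\gamma v_t\in\mathcal V\}$.
\State $\bar v_{t+1}=(1-\gamma_t)\bar v_t+\gamma_tv_t$.
\State $\mathbb I_{t+1}=\mathbb B_t\cup\mathbb L(v_t)\cup\mathbb L(\bar v_{t+1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

The set $\mathbb B_t$ exists by Carath\'eodory's theorem applied to the KKT conditions. The final working set of an active-set solver is such a set. Each round takes two scans: one finds $\mathbb L(\bar v_t)$, and the other tests $v_t$ and finds $\mathbb L(v_t)$ and $\gamma_t$. Only $O(n_z+i)$ rows are stored at a time. The output is reliable, since a feasible optimizer of a relaxation is optimal.

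\begin{remark}
Suppose that the rows have unit norm, $\hz=z^*(\hx)$, $\sigma_i>0$ and \eqref{eq:hy} holds. Then $\mathbb I_1\supseteq\mathbb A(\hx)$, so $\|v_1-\hv\|\le\sigma_i$ by the GLC. The inequalities outside $\mathbb I_1$ therefore hold at $v_1$, and the method stops in its first round. This recovers the guarantee of \cite{hou} without computing $\kappa$.
\end{remark}

\section{Performance analysis of Algorithm \ref{alg:main}}\label{sec:analysis}

We bound the number of rounds first by the distance and then by the dimension. After that, we show how to secure a good resolution.

\subsection{Dependence on the distance}

Fix $x$ and write $z^*=z^*(x)$ and $\sigma=\sigma_i>0$. Define the largest violation $\nu_t$ and two nonnegative gaps by
\[
\nu_t=-\min_js_j(v_t),\quad g_t=V(z^*)-V(z_t),\quad \phi_t=\lambda^\top s(\bar v_t).
\]
Note that $\phi_1=\Delta$. The next lemma shows that a large violation reduces $g_t$, whereas a small one permits a long step and reduces $\phi_t$.

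\begin{lemma}\label{lem:step}
If Algorithm \ref{alg:main} does not stop in round $t$, then
\begin{align}
g_t-g_{t+1}&\ge\nu_t^2/(2\eta^2),\label{eq:g}\\
\phi_t-\phi_{t+1}&\ge(\sigma/\nu_t)(\phi_{t+1}+g_t).\label{eq:phi}
\end{align}
\end{lemma}
\begin{pf}
Since $z_t$ minimizes $V$ subject to $\mathbb B_t$, every $z$ satisfying these inequalities has
\begin{equation}\label{eq:pyth}
V(z)\ge V(z_t)+\tfrac12\|z-z_t\|_H^2 .
\end{equation}
This applies to $z_{t+1}$. That point also satisfies an inequality which $z_t$ violates by $\nu_t$, as $\mathbb L(v_t)\subseteq\mathbb I_{t+1}$. Hence $\nu_t\le\eta\|z_{t+1}-z_t\|_H$, and \eqref{eq:g} follows.

The inequalities in $\mathbb L(\bar v_t)$ hold at both $\bar v_t$ and $v_t$. Any other one has slack at least $\sigma$ at $\bar v_t$ and at least $-\nu_t$ at $v_t$. Thus $\sigma/(\sigma+\nu_t)\le\gamma_t<1$. By Lemma \ref{lem:gap}(a), $\lambda^\top s(v_t)\le-g_t$, and so $\phi_{t+1}\le(1-\gamma_t)\phi_t-\gamma_tg_t$. This rearranges to
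\[
\phi_t-\phi_{t+1}\ge\frac{\gamma_t}{1-\gamma_t}(\phi_{t+1}+g_t),
\]
which implies \eqref{eq:phi}.
\end{pf}

\begin{lemma}\label{lem:window}
Let $\Psi_t=\phi_t+g_t$. If Algorithm \ref{alg:main} reaches round $a+K$, where $a,K\ge1$, then
\[
\Psi_{a+K}\le\frac{2\eta^2\phi_a^2}{\sigma^2K^3}.
\]
\end{lemma}
\begin{pf}
Assume $\Psi_{a+K}>0$. Put $q_t=\phi_{t+1}+g_t$, so that $\Psi_{t+1}\le q_t\le\Psi_t$. All sums below run over $a\le t<a+K$. By \eqref{eq:phi}, $\sum q_t/\nu_t\le\phi_a/\sigma$. By \eqref{eq:g}, $\nu_t^2\le2\eta^2(q_t-\Psi_{t+1})$, and hence
\[
\sum\frac{\nu_t^2}{q_t^2}\le2\eta^2\sum\Big(\frac1{\Psi_{t+1}}-\frac1{q_t}\Big)\le\frac{2\eta^2}{\Psi_{a+K}},
\]
where the last step uses $1/q_t\ge1/\Psi_t$ and telescopes. H\"older's inequality gives
\[
K=\sum\Big(\frac{q_t}{\nu_t}\Big)^{\frac23}\Big(\frac{\nu_t^2}{q_t^2}\Big)^{\frac13}
\le\Big(\frac{\phi_a}{\sigma}\Big)^{\frac23}\Big(\frac{2\eta^2}{\Psi_{a+K}}\Big)^{\frac13}.
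\]
Cubing both sides completes the proof.
\end{pf}

\begin{theorem}\label{thm:dist}
If $\sigma_i>0$, then Algorithm \ref{alg:main} returns $z^*(x)$ within
\[
\max\{5,\ 12\Lambda^{2/3}\}
\]
rounds. Each of its trimmed instances has at most $n_z+2i$ inequalities.
\end{theorem}
\begin{pf}
Let $\epsilon=\sigma^2/\eta^2$, and let $m$ be the smallest nonnegative integer with $8^m\ge\Lambda^2$. Then $\phi_1\le8^m\epsilon$. If $\phi_a\le8^l\epsilon$, Lemma \ref{lem:window} with $K=3\cdot2^l$ gives
\[
\phi_{a+K}+g_{a+K}\le\tfrac2{27}8^l\epsilon<8^{l-1}\epsilon .
\]
Apply this for $l=m,m-1,\dots,0$. Unless the method has already stopped, $g_t<\epsilon/8$ in round $t=6\cdot2^m-2$.

By \eqref{eq:pyth} with $z=z^*$, we then have $\eta\|z_t-z^*\|_H<\sigma/2$. So each slack differs by less than $\sigma/2$ between $v_t$ and $(x,z^*)$. The set $\{j\mid s_j(v_t)<\sigma/2\}$ therefore contains $\mathbb A(x)$. Its members have slack below $\sigma$ at $(x,z^*)\in\mathcal V$, so there are at most $i$ of them, and they all lie in $\mathbb L(v_t)$. Hence $\mathbb I_{t+1}\supseteq\mathbb A(x)$, and the method stops by round $6\cdot2^m-1$. Finally, either $m=0$ or $2^m<2\Lambda^{2/3}$.
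\end{pf}

Theorem \ref{thm:dist} needs neither LICQ nor strict complementarity.

\begin{remark}[Offline solved instances]
Under \eqref{eq:lam}, allowing $T$ rounds enlarges the ball of parameter vectors served by one solved instance in proportion to $T^{3/2}$. For a grid of solved instances, this is a saving of order $T^{3/2}$ along each of the $n_x$ coordinates.
\end{remark}

\subsection{Dependence on the dimension}

Suppose now that the slacks have bounded ranges, and scale the rows so that
\begin{equation}\label{eq:range}
|G_j(z-z')|\le1\quad\text{for all $j$ and all }(x,z),(x,z')\in\mathcal V.
\end{equation}
Then $\sigma_i$ is a resolution relative to these ranges. We use the following form of John's theorem. For every $G$, there are weights $\pi_j\ge0$ such that $E=\sum_j\pi_jG_j^\top G_j$ satisfies
\begin{equation}\label{eq:john}
\textstyle\sum_j\pi_j\le2n_z,\qquad G_j^\top G_j\preceq E\quad\text{for all }j .
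\end{equation}
Such weights can be found in polynomial time \cite{khachiyan}. The $n_z\times n_z$ matrix $E$ is computed once, offline.

\begin{theorem}\label{thm:dim}
Let \eqref{eq:range} hold and $\sigma_i>0$. Suppose that a feasible point $\hz$ of QP($x$) and a bound $\Delta_0\ge V(\hz)-V(z^*)$ are given. Let $m$ be the smallest nonnegative integer with $2^mn_z\ge\eta^2\Delta_0$. Then $m+2$ calls of Algorithm \ref{alg:main} find $z^*(x)$ in at most
\[
(m+2)\max\{5,\ 12(n_z/\sigma_i^2)^{1/3}\}
\]
rounds in total.
\end{theorem}
\begin{pf}
Let $z_\rho$ minimize $V_\rho(z)=V(z)+\frac\rho2\|z-\hz\|_E^2$ over the feasible set of QP($x$). Run Algorithm \ref{alg:main} on $V_\rho$ for $\rho=2^m/\eta^2,\dots,2/\eta^2,1/\eta^2$, and last for $\rho=0$. Start the first call at $(x,\hz)$ and each later call at the previous optimizer. The constraints, and hence $\sigma_i$, are the same in all calls. By Theorem \ref{thm:dist}, whose proof applies to any linear term in the cost, it suffices to show that $\Lambda^2\le n_z/\sigma_i^2$ in each call.

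By \eqref{eq:range} and \eqref{eq:john}, $\|z-\hz\|_E^2\le2n_z$ for feasible $z$. For $\rho\le\rho'$, it follows that
\[
V_\rho(z_{\rho'})\le V_{\rho'}(z_{\rho'})\le V_{\rho'}(z_\rho)\le V_\rho(z_\rho)+(\rho'-\rho)n_z .
\]
In the first call, $V_\rho(\hz)-V_\rho(z_\rho)\le\Delta_0\le\rho n_z$. By Lemma \ref{lem:gap}(a), every call with $\rho>0$ thus has $\Delta\le\rho n_z$. Its Hessian satisfies $H+\rho E\succeq\rho G_j^\top G_j$, so its own value of $\eta^2$ is at most $1/\rho$. The last call has Hessian $H$ and $\Delta\le n_z/\eta^2$. In both cases the claim follows from \eqref{eq:gap}.
\end{pf}

A valid $\Delta_0$ is $V(\hz)$ minus the unconstrained minimum of $V$. The Hessian and the starting point enter the bound only through the logarithm $m$.

\subsection{Securing the resolution}

For a given mp-QP, $\sigma_i$ can be tiny or zero. A small random tightening repairs this at all points of $\mathcal V$ at once. Exponentially distributed offsets have been used to separate constraints in analyses of the simplex method \cite{kelner,bach}. We need a version that is uniform over the polyhedron.

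\begin{lemma}\label{lem:tight}
Let $\sigma>0$, and let $b\ge2$ and $L\ge1$ be integers. Replace each $w_j$ by $w_j-\sigma\Gamma_j$, where the integers $\Gamma_j\ge0$ are independent and $\Pr[\Gamma_j\ge l]=b^{-l}$. With probability at least
\[
1-n_cb^{-L}-(n_cL+1)^{n_v}e^{-i/b},
\]
all $\Gamma_j$ are below $L$ and the tightened mp-QP has $\sigma_i\ge\sigma$.
\end{lemma}
\begin{pf}
See Appendix \ref{app:tight}.
\end{pf}

\begin{coro}\label{cor:tight}
Let \eqref{eq:range} hold and $\varepsilon\in(0,1)$. With probability at least $0.99$, one offline random tightening of each inequality by at most $\varepsilon$ has the following effect. Every instance of the tightened mp-QP is solved exactly, from any feasible point, in
\[
O\big((m+2)\,n_z^{1/3}(\varepsilon^{-1}\log n_c)^{2/3}\big)
\]
rounds with $O(n_v\log n_c)$ inequalities each.
\end{coro}
\begin{pf}
In Lemma \ref{lem:tight}, take $b=2$, $L=\lceil\log_2(200n_c)\rceil$, $\sigma=\varepsilon/L$ and $i=\lceil2n_v\ln(n_cL+1)+2\ln200\rceil$. If $i\ge n_c$, no trimming is needed. Otherwise, apply Theorem \ref{thm:dim}.
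\end{pf}

\section{On the optimality of the trimming method}\label{sec:lower}

This section shows that no scanning method with limited memory has better exponents. The hard instances are Euclidean projections, so the difficulty does not come from a large GLC or from the Hessian.

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
There is a constant $n_0$ with the following property. For all integers $1\le h\le T$ and $n\ge\max\{T^{100},n_0\}$, there are a finite family of mp-QPs and a finite set of parameter vectors $x$ such that:
\begin{enumerate}[(a)]
\item $H=I$, $S=0$, $\kappa=1$, $\eta\le\sqrt2$, $n_c=2nT$ and $n_z=(T+1)\lceil2400h^2\ln n\rceil$.
\item $\sigma_i\ge1$ for $i=\lceil n^{0.1}\rceil$. The instance $\hx=0$ is solved by $\hz=0$, and $\|x-\hx\|\le150\,T^{3/2}e^{2T/h}$.
\item Let the mp-QP and $x$ be drawn uniformly and independently. Consider a scanning method with $p$ scans and $n_c^{1/3}$ bits of shared memory, whose trimming is unreliable with probability $\delta$. The expected fraction of inequalities that it removes is at most
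\[
p/T+\delta+0.01 .
\]
\item Every inactive inequality has slack at least $12$ at $z^*(x)$.
\end{enumerate}
\end{theorem}

\begin{coro}\label{cor:opt}
Consider a method with $n_c^{1/3}$ bits of shared memory that removes at least half of the inequalities and is reliable with probability at least $0.9$. In the worst case it needs
\begin{enumerate}[(a)]
\item $\Omega(\Lambda_0^{2/3})$ scans on instances with $H=I$, $S=0$ and $\Lambda\le\eta\kappa\|x-\hx\|/\sigma_i\le\Lambda_0$;
\item $\Omega((n_z/\log n_z)^{1/3})$ scans on instances that satisfy \eqref{eq:range} with $\sigma_i\ge1/1500$ and have $m=O(1)$ in Theorem \ref{thm:dim};
\item $\Omega(n_z/\log n_z)$ scans on arbitrary instances.
\end{enumerate}
Here $n_z+2i=O(n_c^{0.1})$. The same bounds hold for placing in memory, with probability $0.9$, a point within distance $1$ of $z^*(x)$.
\end{coro}
\begin{pf}
Theorem \ref{thm:lower}(c) forces $p\ge T/3$. Take $n=T^{100}$ with $T$ large. For $h=T$, we have $\eta\kappa\|x-\hx\|/\sigma_i\le1600T^{3/2}$, which gives (a) by Lemma \ref{lem:gap}(b). In this case $n_z$ is of order $T^3\log T$, the point $\hz=0$ is feasible, and $\Delta_0=\|x\|^2/2=O(T^3)$. By Lemma \ref{lem:inst} below, each slack has range at most $1500$. Dividing the rows by $1500$ gives (b). For (c), take $h=1$. Finally, given a point within distance $1$ of $z^*(x)$, one more scan can remove all inequalities with slack above $2$ there. By Theorem \ref{thm:lower}(d), these are exactly the inactive ones, and Theorem \ref{thm:lower}(c) applies again.
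\end{pf}

Taking $n$ to be a larger power of $T$ covers a memory of any fixed polynomial size in $n_z$. In (a) and (b), all data and the required accuracy are polynomial in $n_z$.

\subsection{Construction of the hard mp-QPs}

The inequalities encode a chain of pointers. Each active inequality tells which one is active in the next layer, and all the others look just like it.

Let $k=\lceil2400h^2\ln n\rceil$. There are unit vectors $c_1,\dots,c_n\in\R^k$ with $|c_u^\top c_{u'}|\le\mu:=1/(24h)$ for $u\ne u'$. Indeed, by Hoeffding's inequality, random vectors with entries $\pm k^{-1/2}$ fail with probability at most $n^2e^{-k\mu^2/2}<1$. Let $\mathbb U=\{\pm1,\dots,\pm n\}$ and $c_{-u}=-c_u$. A {\em table} is a bijection $f:\mathbb U\to\mathbb U$ with $f(-u)=-f(u)$.

Define integers by $\alpha_T=50T$ and
\[
\theta_t=\lceil\alpha_t/h\rceil,\quad\alpha_{t-1}=\alpha_t+\theta_t,\quad t=T,\dots,1 .
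\]
Then $50\le\theta_t\le2\alpha_t/h$, and so $\alpha_0\le50Te^{2T/h}$. Let $\beta_1=1/\lceil\sqrt T\rceil$ and $\beta_t=1$ for $t\ge2$. Given tables $f_1,\dots,f_T$ and offsets $\Gamma_{t,u}\in\mathbb N_{[0,24]}$, consider
\begin{equation}\label{eq:hard}
\begin{aligned}
\min_{z_0,\dots,z_T\in\R^k}\ &\tfrac12\textstyle\sum_{t=0}^T\|z_t\|^2-x^\top z_0\\
\text{s.t. }\ &\beta_tc_u^\top z_{t-1}-c_{f_t(u)}^\top z_t\le\theta_t-\Gamma_{t,u},
\end{aligned}
\end{equation}
with one inequality $(t,u)$ for each $t\in\mathbb N_{[1,T]}$ and $u\in\mathbb U$. Those with first index $t$ form {\em layer} $t$. The layers are scanned in the order $T,T-1,\dots,1$. The parameter vectors are
\[
x=\Big(\alpha_0/\beta_1+\beta_1\textstyle\sum_{t=1}^T\alpha_t\Big)c_{u_0},\qquad u_0\in\mathbb U,
\]
and the {\em pointers} are $u_t=f_t(u_{t-1})$.

\begin{lemma}\label{lem:inst}
The active inequalities of \eqref{eq:hard} are $(t,u_{t-1})$, $t\in\mathbb N_{[1,T]}$, and every reliable index set contains them all. The other inequalities have slack at least $12$ at the optimizer. If $h=T$, then each slack has range at most $1500$ over the feasible set.
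\end{lemma}
\begin{pf}
Define $e_0,\dots,e_T$ by $e_t=e_{t-1}+\Gamma_{t,u_{t-1}}$ and $e_0/\beta_1+\beta_1\sum_{t\ge1}e_t=0$. These numbers lie in an interval of length $24T$, which contains $0$ since a weighted mean of them vanishes. So $a_t:=\alpha_t+e_t\in[\alpha_t/2,3\alpha_t/2]$. Put
\[
z_0=(a_0/\beta_1)c_{u_0},\qquad z_t=a_tc_{u_t}\quad(t\ge1).
\]
The inequality $(t,u_{t-1})$ is tight at this point. Give it the multiplier $\lambda_t=\sum_{l\ge t}a_l>0$, and set $\lambda_{T+1}=0$. The stationarity conditions
\[
z_0-x+\beta_1\lambda_1c_{u_0}=0,\qquad z_t-(\lambda_t-\lambda_{t+1})c_{u_t}=0
\]
then hold.

Each right-hand side in layer $t$ is at least $\theta_t/2$. For $u=-u_{t-1}$, the left-hand side is negative. For $u\ne\pm u_{t-1}$, we have $f_t(u)\ne\pm u_t$. As $\alpha_{t-1}\le3\alpha_t$, the left-hand side is then at most
\[
\mu(a_{t-1}+a_t)\le6\mu\alpha_t\le\theta_t/4 .
\]
So all these slacks are at least $\theta_t/4>12$, and the point is the optimizer. The active rows are independent, since the row of layer $t$ involves $z_t$ and those of lower layers do not. Hence the multipliers are unique. They are all positive, so no active inequality can be removed.

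The inequalities $(t,u)$ and $(t,-u)$ bound the same linear form from both sides. For $h=T$, its range is at most $2\theta_t\le4\alpha_0/T\le200e^2<1500$.
\end{pf}

The next lemma says that, beyond layer $p$, the active inequality is hardly more likely to be kept than a random one. Its proof combines the round-by-round analysis of pointer chasing \cite{nw,guha} with the idea of removing advice through repeated runs \cite{aaronson}. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly in $h\le T\le n^{0.01}$.

\begin{lemma}\label{lem:chase}
Fix the offsets, and draw $f_1,\dots,f_T$ and $u_0$ uniformly and independently. Let a method make $p$ scans, $1\le p<T$, with $n_c^{1/3}$ bits of shared memory. Let $\mathbb J_t\subseteq\mathbb U$ index the inequalities that it keeps in layer $t$. Then
\[
Y:=\frac1{T-p}\sum_{t=p+1}^T\Big(\mathbf 1[u_{t-1}\in\mathbb J_t]-\frac{|\mathbb J_t|}{2n}\Big)
\]
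satisfies $\Ex Y\le o(1)$.
\end{lemma}
\begin{pf}
See Appendix \ref{app:chase}.
\end{pf}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
For fixed tables, draw the offsets as in Lemma \ref{lem:tight} with $\sigma=1$, $L=25$ and $b=\lceil n^{0.05}\rceil$. Since $n_c\le2n^{1.01}$ and $n_v=O(n^{0.03}\log n)$, the failure probability for $i=\lceil n^{0.1}\rceil$ is $o(1)$. By averaging, some fixed choice of offsets in $\mathbb N_{[0,24]}$ gives $\sigma_i\ge1$ for a fraction $1-o(1)$ of the tuples of tables. These tuples form the family.

For each $\mathbb I$, the point $z^*(x,\mathbb I)$ is the projection of $(x,0,\dots,0)$ onto a fixed polyhedron containing the origin. So $\kappa=1$ is a GLC and $z^*(0)=0$. Also, $\|x\|\le3\sqrt T\alpha_0$. This proves (a) and (b), and (d) is part of Lemma \ref{lem:inst}.

For (c), we may assume $1\le p<T$. As $|Y|\le1$, Lemma \ref{lem:chase} still holds when the tables are drawn from the family. By Lemma \ref{lem:inst}, all indicators in $Y$ equal one whenever the trimming is reliable. So the expected fraction removed from the layers $p+1,\dots,T$ is at most $\delta+o(1)$. The other layers contain a fraction $p/T$ of the inequalities.
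\end{IEEEproof}

\begin{remark}
Theorem \ref{thm:lower} concerns sequential access. It does not apply to a method that can jump to any row, or whose offline data are as large as the mp-QP itself.
\end{remark}

\section{Application to the linear quadratic MPC}\label{sec:mpc}

For MPC, the quantities in Theorem \ref{thm:dist} can be bounded from the data of a single stage. Consider
\begin{equation}\label{eq:mpc}
\begin{aligned}
\min_{u_0,\dots,u_{N-1}}\ &J=\textstyle\sum_{t=0}^{N-1}(\|\xi_t\|_Q^2+\|u_t\|_R^2)+\|\xi_N\|_P^2\\
\text{s.t. }\ &\xi_{t+1}=A\xi_t+Bu_t,\quad\xi_0=x,\\
&\xi_t\in\mathcal X,\ u_t\in\mathcal U\ (t<N),\quad\xi_N\in\mathcal X_N,
\end{aligned}
\end{equation}
with positive definite $Q,R,P$ and bounded polyhedra $\mathcal X,\mathcal U,\mathcal X_N$. Eliminating the states gives an mp-QP \eqref{eq:qp}. Its optimal cost is denoted by $J^*(x)$.

Let $r_X,r_U,r_N$ be the largest numbers of inequalities that are active together in $\mathcal X,\mathcal U,\mathcal X_N$. For simple polytopes without redundant inequalities these are their dimensions, however many facets they have. By compactness, there is $\sigma_0>0$ such that at most these numbers of slacks are below $\sigma_0$ at any point of the respective polytope. Let $\eta_0$ be the largest of the norms $\|a\|_{Q^{-1}}$, $\|a\|_{R^{-1}}$ and $\|a\|_{P^{-1}}$, where $a$ ranges over the constraint normals of the respective polytope. Let $\bar\ell$ bound the stage and terminal costs on these sets. For fixed sets and weights, none of these constants depends on $A$, $B$ or $N$.

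\begin{theorem}\label{thm:mpc}
Run Algorithm \ref{alg:main} on \eqref{eq:mpc} with $i=N(r_X+r_U)+r_N<n_c$.
\begin{enumerate}[(a)]
\item From any feasible input sequence, it stops within
\[
\max\{5,\ 12(\eta_0^2\bar\ell(N+1)/\sigma_0^2)^{1/3}\}
\]
rounds.
\item In closed loop, suppose that each step $k\ge1$ starts from a feasible sequence of cost at most $J^*(x_{k-1})$. Then the steps $1,\dots,K$ take at most $8K+4\eta_0^2J^*(x_0)/\sigma_0^2$ rounds in total.
\end{enumerate}
\end{theorem}
\begin{pf}
Counting stage by stage gives $\sigma_i\ge\sigma_0$. The quantity $\frac12\|z\|_H^2$ is the cost of the input sequence $z$ from the zero state. It dominates each term of that cost, so $\eta\le\eta_0$ by the Cauchy--Schwarz inequality. In (a), Lemma \ref{lem:gap}(a) gives $\Delta\le(N+1)\bar\ell$, and Theorem \ref{thm:dist} applies. In (b), it gives $\Delta\le J^*(x_{k-1})-J^*(x_k)$ at step $k$. These bounds sum to at most $J^*(x_0)$. It remains to use $\max\{5,12\Lambda^{2/3}\}\le8+4\Lambda^2$.
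\end{pf}

The hypothesis of (b) is met by the shifted previous solution under the usual terminal conditions \cite[Chapter 2]{rawlings}. The proof never uses time invariance of $A$ and $B$. Theorem \ref{thm:mpc} therefore also covers linear time-varying MPC, which was left for future work in \cite{hou}.

\section{Conclusion}\label{sec:conclusion}

Reliable trimming from a solved instance at distance $\Lambda$ takes on the order of $\Lambda^{2/3}$ scans in the worst case, and a simple method attains this without any Lipschitz constant. At a fixed relative resolution, the cost is $n_z^{1/3}$ scans up to logarithmic factors. These are worst-case results, and we have not tested the method numerically. One regime remains open. When the resolution is only inverse-polynomial and no tightening is allowed, our lower bound is still of order $n_z^{1/3}$ up to logarithms, and we do not know a method that improves on the interior-point exponent $1/2$.

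\appendices

\section{Proof of Lemma \ref{lem:gap}}\label{app:gap}

(a) The KKT conditions give $\lambda^\top s(x,z^*)=0$ and $G^\top\lambda=-\nabla V(z^*)$. By convexity,
\[
\lambda^\top s(x,z)=\nabla V(z^*)^\top(z-z^*)\le V(z)-V(z^*).
\]

(b) Let $\widehat\lambda$ be an optimal multiplier at $\hx$. Let $\delta x,\delta z,\delta\lambda,\delta s$ be the changes of the parameter, optimizer, multiplier and slack from $\hx$ to $x$. By complementarity,
\[
-\delta\lambda^\top\delta s=\lambda^\top s(\hv)+\widehat\lambda^\top s(x,z^*)\ge\Delta .
\]
Since $\delta s=S\delta x-G\delta z$ and $G^\top\delta\lambda=-H\delta z-F^\top\delta x$,
\begin{equation}\label{eq:id}
-\delta\lambda^\top\delta s=-\delta\lambda^\top S\delta x-\delta x^\top F\delta z-\|\delta z\|_H^2 .
\end{equation}
If $S=0$, maximizing the right-hand side over $\delta z$ bounds it by $\frac14\|H^{-1}F^\top\delta x\|_H^2$. The GLC for $\mathbb I=\emptyset$ gives $\|H^{-1}F^\top\|\le\kappa$, and the claim follows.

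Now suppose that LICQ holds at $\hx+\tau\delta x$ for all $\tau\in[0,1]$. These instances are feasible because $\mathcal V$ is convex, and their KKT pairs $(z(\tau),\lambda(\tau))$ are unique. For each set of independent rows, the pair obtained by imposing those rows as equalities is affine in $\tau$, and it is the KKT pair on a closed interval, possibly empty. These finitely many intervals cover $[0,1]$. Hence the pair is continuous and piecewise affine, and $\dot\lambda^\top\dot s=0$ on each piece. The computation behind \eqref{eq:id}, applied to the derivatives, gives
\[
0=-\dot\lambda^\top S\delta x-\delta x^\top F\dot z-\|\dot z\|_H^2 .
\]
Integrating and subtracting from \eqref{eq:id},
\[
-\delta\lambda^\top\delta s=\int_0^1\|\dot z\|_H^2\,d\tau-\|\delta z\|_H^2\le\|H\|\kappa^2\|\delta x\|^2 .
\]

\section{Proof of Lemma \ref{lem:tight}}\label{app:tight}

For $v$ in the original set $\mathcal V$, let $k_j=\min\{\lfloor s_j(v)/\sigma\rfloor,L\}$, where $s$ is the original slack. The pattern $(k_1,\dots,k_{n_c})$ is determined by the membership of $v$ in $n_cL$ closed half-spaces of $\R^{n_v}$. So there are at most $(n_cL+1)^{n_v}$ patterns.

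With probability at least $1-n_cb^{-L}$, all $\Gamma_j$ are below $L$. On this event, $v$ stays feasible exactly when $\Gamma_j\le k_j$ for all $j$. In that case its new $j$-th slack is below $\sigma$ exactly when $\Gamma_j=k_j$.

Fix a pattern. Let $Z$ count the indices with $\Gamma_j=k_j$, and put $\zeta=b/(b-1)$. For every $j$,
\[
\Pr[\Gamma_j<k_j]+\zeta\Pr[\Gamma_j=k_j]=(1-b^{-k_j})+b^{-k_j}=1 .
\]
By independence, $\Ex\big[\zeta^Z\mathbf 1[\Gamma_j\le k_j\text{ for all }j]\big]=1$. By Markov's inequality, the probability that $\Gamma_j\le k_j$ for all $j$ and $Z>i$ is at most $\zeta^{-i}\le e^{-i/b}$. A union bound over the patterns completes the proof.

\section{Proof of Lemma \ref{lem:chase}}\label{app:chase}

It suffices to prove the bound for each fixed choice of the random bits. Let $n$ be large, so that the shared memory has $M\le n^{0.34}$ bits. The {\em deficiency} of a nonempty set of tables, or of tuples of tables, is the natural logarithm of the inverse of its density. For a product set it is the sum of the deficiencies of the factors.

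\emph{Step 1: one table.} Let $f$ be uniform on a set $\mathcal P$ of tables with deficiency $d$. Let $\tau(\mathcal P,u)$ be the total variation distance between the law of $f(u)$ and the uniform law on $\mathbb U$. We claim that, for each integer $1\le r\le n/2$,
\begin{equation}\label{eq:one}
\frac1{2n}\sum_{u\in\mathbb U}\tau(\mathcal P,u)\le\sqrt{d/r+r/n}.
\end{equation}
Fix $r$ distinct elements of $\{1,\dots,n\}$. Any given values of $f$ on them have probability at most
\[
e^d\prod_{l=0}^{r-1}(2n-2l)^{-1}\le e^{d+r^2/n}(2n)^{-r}.
\]
So their joint law has relative entropy at most $d+r^2/n$ with respect to the uniform law on $\mathbb U^r$. This also bounds the sum of the relative entropies of the $r$ marginals. Averaging over the $r$ elements shows that the mean relative entropy of $f(u)$ is at most $d/r+r/n$. Negative arguments give the same values, as $f(-u)=-f(u)$. The inequalities of Pinsker and Jensen now give \eqref{eq:one}.

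\emph{Step 2: one run from a fixed memory.} Fix the initial shared memory. The {\em record} of a run consists of the shared memory after each reading of a layer, the pointers $u_0,\dots,u_T$, and the numbers $|\mathbb J_t|$ and $\mathbf 1[u_{t-1}\in\mathbb J_t]$. It determines $Y$, and it takes at most $e^B$ values, where
\[
B=T^2M+4T\ln(2n+1)\le n^{0.37}.
\]
Each item after $u_0$, in the order listed, is a function of the earlier items and of a single table. This uses the fact that the private workspaces of layer $t$ are determined by $f_t$, $u_0$ and the memory contents that have entered that layer. So the tuples of tables consistent with a record form a product set.

Let $C=n^{0.75}$. Suppose that the tables are uniform on a product set of deficiency at most $C$, and that $u_0$ is uniform and independent of them. We claim that
\begin{equation}\label{eq:run}
\Ex Y\le\epsilon_0,\qquad\text{where }\epsilon_0=O(n^{-0.05}).
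\end{equation}

Pad the run to $T$ scans with idle ones, which record nothing. Let $\Pi_t$ consist of $u_0,\dots,u_{t-1}$ and the recorded memory contents up to the moment when scan $t$ is about to enter layer $t$. By the same reasoning as above, given $\Pi_t$, the tables are independent and uniform on sets $\mathcal P_1(\Pi_t),\dots,\mathcal P_T(\Pi_t)$. For fixed $u_0$, the values of $\Pi_t$ partition the initial product set into at most $e^B$ parts. The entropy of this partition is at most $B$, so each $\mathcal P_l(\Pi_t)$ has expected deficiency at most $C+B$. By \eqref{eq:one} with $r=\lceil n^{0.88}\rceil$ and Jensen's inequality,
\begin{equation}\label{eq:avg}
\Ex\frac1{2n}\sum_{u}\tau(\mathcal P_l(\Pi_t),u)\le\epsilon',\quad\text{where }\epsilon'=O(n^{-0.06}).
\end{equation}

Let $\epsilon_t=\Ex\,\tau(\mathcal P_t(\Pi_t),u_{t-1})$ for $t\ge1$. This is the expected distance of the law of $u_t$ given $\Pi_t$ from the uniform law. Layer $1$ has not been read in $\Pi_1$, so $\mathcal P_1(\Pi_1)$ is the initial factor, and $\epsilon_1\le\epsilon'$. Since the layers are read in decreasing order, layer $t+1$ is not read between the moments that define $\Pi_t$ and $\Pi_{t+1}$. Revealing $u_t$ restricts only $f_t$. Hence $\mathcal P_{t+1}(\Pi_{t+1})=\mathcal P_{t+1}(\Pi_t)$. As $0\le\tau\le1$, replacing $u_t$ by an independent uniform element and using \eqref{eq:avg} gives
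\[
\epsilon_{t+1}=\Ex\,\tau(\mathcal P_{t+1}(\Pi_t),u_t)\le\epsilon'+\epsilon_t .
\]
Thus $\epsilon_t\le T\epsilon'=O(n^{-0.05})$ for all $t$.

Now let $t\ge p+1$. All readings of layer $t$ precede the moment that defines $\Pi_{t-1}$. So $\mathbb J_t$ is a function of $\Pi_{t-1}$ and $f_t$, while $u_{t-1}$ is a function of $\Pi_{t-1}$ and $f_{t-1}$. They are therefore independent given $\Pi_{t-1}$, and
\[
\Pr[u_{t-1}\in\mathbb J_t]\le\Ex|\mathbb J_t|/(2n)+\epsilon_{t-1}.
\]
This proves \eqref{eq:run}.

\emph{Step 3: the offline data.} Let the tables be uniform. For a fixed string $\omega$ of $M$ bits, run the method $K=\lceil n^{0.37}\rceil$ times on the same tables. Each run starts with shared memory $\omega$, blank workspaces and a fresh uniform $u_0$. Let $Y_1^\omega,\dots,Y_K^\omega$ be the values of $Y$.

Given the records of the first $l$ runs, the tables are uniform on a product set, and these sets decrease with $l$. For fixed starting pointers, at most $e^{KB}$ final sets are possible. So the final set has deficiency above $C$ with probability at most $e^{KB-C}\le e^{-n^{0.35}}$.

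Replace $Y_l^\omega$ by zero whenever the set before run $l$ has deficiency above $C$. The modified variables lie in $[-1,1]$. By \eqref{eq:run}, their conditional means given the earlier records are at most $\epsilon_0$. The Azuma--Hoeffding inequality yields
\[
\Pr\Big[\frac1K\sum_{l=1}^KY_l^\omega>\epsilon_0+n^{-0.01}\Big]\le e^{-n^{0.35}/2}+e^{-n^{0.35}} .
\]
There are at most $2^{n^{0.34}}$ strings. So, with probability $1-o(1)$, the average is at most $\epsilon_0+n^{-0.01}$ for all $\omega$ at once. This includes the string that the offline computation produces from the tables. For that string, each of the $K$ variables has the law of $Y$. Hence $\Ex Y\le\epsilon_0+n^{-0.01}+o(1)=o(1)$.

\end{document}
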